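# Multi-task Kernel Learning Based on Trimmed Probabilistic Lipschitzness

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise Probabilistic Lipschitzness (PL) scores a kernel by the probability $\Phi$ that two points are close and carry different labels. Pentina and Ben-David (2018) showed that, with $n$ examples from each of $T$ tasks, $\Phi$ can be estimated to within $\tilde O(\sqrt{p/(Tn)})$ uniformly over a kernel family of pseudodimension $p$. In this work we show that the accuracy is governed by the total number of *pairs*, once a $\tilde O(p/(Tn))$ fraction of the probability mass may be discounted. Under the same assumptions we obtain the error $\tilde O(\sqrt{\Phi\,p/(Tn^2)})$. This result implies the earlier one up to constants, and both the error and the discounted mass are optimal up to logarithmic factors. We also determine the minimax rate without discounting, up to constants whenever the PL level is polynomial in the scale. As a consequence, selecting a kernel for nearest neighbor classification or for active labeling takes polynomially less data than the earlier analysis requires.

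## 1. Introduction

A learner who faces several classification tasks can pool their data to choose a common representation. To do so it needs a measure of quality that predicts how easy the tasks will be and that can be evaluated from samples. Probabilistic Lipschitzness (Urner et al., 2011) meets the first requirement: learning is fast when nearby points rarely disagree. Pentina and Ben-David (2018) introduced a pairwise version that also meets the second. Their main theorem estimates it, uniformly over a kernel family, with additive error $\tilde O(\sqrt{p/(Tn)})$.

This accuracy is coarse compared with the values that matter. To guarantee nearest neighbor error $\epsilon$, one has to certify that the pairwise PL value is of order $\epsilon/n$. Even Bernstein-type bounds stop at the level $p/(Tn)$, and for a good reason. A single point of mass $1/(Tn)$ that lies close to the whole opposite class contributes about $1/(Tn)$ to the PL value, and with constant probability it is never sampled. Yet a set of such small mass need not affect how well the tasks can be learned.

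Our first contribution is to show that such small sets are the only obstacle. We introduce a trimmed version of pairwise PL, together with an estimator given by a convex program. For arbitrary tasks, the estimator resolves trimmed PL down to the level $\tilde O(p/(Tn^2))$, simultaneously for all kernels, all scales and all trimmed masses above $\tilde O(p/(Tn))$. The resulting certificate contains no unknown variance and needs no degeneracy assumption. Our second contribution is a lower bound for all estimators, which shows that neither the trimming nor the error can be substantially reduced. Finally, we apply these results to kernel selection.

**Related work.** The closest result is Theorem 5 of Pentina and Ben-David (2018), whose setting and proof outline we follow. Bernstein-type and localized bounds are known for U-statistics and U-processes (Hoeffding, 1963; Clémençon et al., 2008; Minsker and Yao, 2026) and for multi-task learning (Yousefi et al., 2018; Watkins et al., 2023). They concern the untrimmed mean, so by the example above they cannot give a distribution-free certificate below $1/(Tn)$. Smaller deviations are known under degeneracy or bounds on conditional moments (Giné et al., 2000; Joly and Lugosi, 2016; Chaudhuri et al., 2024), which our learner is not given. Oliveira and Resende (2023) use trimming for uniform estimation of ordinary means.

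Several of our ingredients have precedents. Counts of rare configurations have light lower tails (Janson, 1990), and their upper tails improve after a few deletions (Janson and Ruciński, 2004). Gottlieb et al. (2014) delete points to remove close pairs with different labels. Our estimator resembles the dual of the flow program of Kasiviswanathan et al. (2013), combined with a Euclidean budget as in Duchi and Namkoong (2019). Applying Talagrand's inequality after symmetrization goes back to Panchenko (2003), and the discretization of kernels to Srebro and Ben-David (2006). One of our lower bounds uses the perturbation of Paninski (2008).

## 2. Probabilistic Lipschitzness

We consider tasks $\langle D_1,l_1\rangle,\dots,\langle D_T,l_T\rangle$, where $D_t$ is a distribution on $\mathcal X$ and $l_t:\mathcal X\to\{0,1\}$. The family $\mathcal K$ consists of positive semidefinite kernels with $K(x,x)\le B^2$. It has pseudodimension at most $p\ge1$, meaning that no $p+1$ conditions of the form $K(x,x')>c$ are shattered. We write $\|x-x'\|_K^2=K(x,x)-2K(x,x')+K(x',x')$.

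The symbol $\bar{\mathbf E}$ denotes expectation over a uniform task index $t$ and independent $x,x'\sim D_t$. In bounds, $c$ and $C$ are positive absolute constants, and $\tilde O$ hides logarithmic factors. We make the usual measurability assumptions on suprema.

**Definition 1 (MT-PL-Pairwise (Pentina and Ben-David, 2018))** *Two points are in conflict in task $t$ if*
$$h_t^{\lambda,K}(x,x')=[\![\,l_t(x)\ne l_t(x')\wedge\|x-x'\|_K<\lambda\,]\!]\tag{1}$$
*equals one. The pairwise PL value of the tasks is $\Phi(\lambda,K)=\bar{\mathbf E}\,h_t^{\lambda,K}(x,x')$.*

The data $\mathbf S$ consist of $n\ge2$ independent labeled points $x_1^t,\dots,x_n^t$ from each task. Let $\widehat\Phi(\lambda,K)$ be the fraction of within-task pairs that are in conflict. Pentina and Ben-David (2018) prove that, with high probability, for all $K$ and all $\lambda=2^{-k}$,
$$\Phi(\lambda,K)-\tilde O\Big(\sqrt{\tfrac{pk}{Tn}}\Big)\le\widehat\Phi(2\lambda,K)\le\Phi(3\lambda,K)+\tilde O\Big(\sqrt{\tfrac{pk}{Tn}}\Big).\tag{2}$$

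We extend Definition 1 by allowing each point $x$ to be discounted by an amount $u_t(x)$.

**Definition 2 (PL-Trimmed)** *For $\rho\ge0$ let*
$$\Phi^\rho(\lambda,K)=\min\Big\{\bar{\mathbf E}\big[h_t^{\lambda,K}(x,x')\,(1-u_t(x)-u_t(x'))_+\big]:\ u_t\ge0,\ \bar{\mathbf E}\,u_t(x)^2\le\rho^2\Big\}.\tag{3}$$

The minimum exists, since the objective is convex and continuous on a closed bounded convex subset of $L_2$. Clearly $\Phi^0=\Phi$.

Up to constants, trimming means removing mass $\rho^2$. Indicators of sets of average mass $\rho^2$ are feasible in (3). Conversely, for an optimal $u$ the sets $A_t=\{u_t>1/4\}$ satisfy
$$\frac1T\sum_tD_t(A_t)\le16\rho^2,\qquad\bar{\mathbf E}\big[h_t^{\lambda,K}(x,x')[\![x,x'\notin A_t]\!]\big]\le2\Phi^\rho(\lambda,K).\tag{4}$$

To return to the untrimmed value, let
$$\Psi(\lambda,K)=\bar{\mathbf E}\Big(\mathbf E_{x'\sim D_t}h_t^{\lambda,K}(x,x')\Big)^2$$
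be the probability that a point is in conflict with two independent others. Then $\Phi^2\le\Psi\le\Phi$, and the Cauchy–Schwarz inequality gives
$$\Phi-2\rho\sqrt\Psi\le\Phi^\rho\le\Phi.\tag{5}$$

## 3. Estimating PL-Pairwise

Our estimator is the sample analogue of (3):
$$\widehat\Phi^\rho(\lambda,K)=\min\Big\{\frac1{T\binom n2}\sum_t\sum_{i<j}h_t^{\lambda,K}(x_i^t,x_j^t)(1-u_i^t-u_j^t)_+:\ u\ge0,\ \frac1{Tn}\sum_{t,i}(u_i^t)^2\le\rho^2\Big\}.\tag{6}$$

In the following theorem $\alpha$ is of the order of the error in (2). At $\rho=\alpha$, the new error is smaller than that by a factor of order $\sqrt{\Phi/n}$.

**Theorem 3** *Let $\delta\in(0,1)$ and $\gamma\in(0,1]$, and write $\lambda_-=\lambda/(1+\gamma)$ and $\lambda_+=(1+\gamma)\lambda$. For any tasks, with probability at least $1-\delta$, for all $K\in\mathcal K$, all $\lambda>0$ and all $\rho\ge\alpha=\alpha(\lambda)$,*
$$\varphi_--14\rho\sqrt{\frac{\varphi_-}n}\ \le\ \widehat\Phi^\rho(\lambda,K)\ \le\ \varphi_++\alpha\sqrt{\frac{\varphi_+}n},\tag{7}$$
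*where $\varphi_-=\Phi^{7\rho}(\lambda_-,K)$ and $\varphi_+=\Phi^{\rho-\alpha}(\lambda_+,K)$. Here, with $k=k(\lambda)=\max\{1,\lfloor\log_2(4B/\lambda)\rfloor\}$,*
$$\alpha(\lambda)=10\sqrt{\frac L{Tn}},\qquad L=(p+1)\log\Big(e+\frac{30\,Tn^24^k}{p\gamma}\Big)+\log\frac{900\cdot2^k}{\gamma\delta}.\tag{8}$$

**Proof** Let $N=Tn$ and $P=T\binom n2\ge Nn/4$. Number the sample points $1,\dots,N$. For a collection $h=(h_t)$ of symmetric $[0,1]$-valued functions, let $h_{ij}$ be its value on a within-task pair $\{i,j\}$, and let $\sum_{ij}$ run over the $P$ such pairs. Define
$$X_R(h,\mathbf S)=\min\Big\{\sum_{ij}h_{ij}(1-u_i-u_j)_+:\ u\in\mathbb R_+^N,\ \|u\|_2\le R\Big\}.\tag{9}$$
Thus $P\,\widehat\Phi^\rho(\lambda,K)=X_{\rho\sqrt N}(h^{\lambda,K},\mathbf S)$. The quantity $X_R$ is nondecreasing in $h$, nonincreasing in $R$, and zero for $R\ge\sqrt N/2$.

Fix $k$ and consider only scales with $k(\lambda)=k$. Put $z=2\sqrt L\ge6$, so that $\alpha\sqrt N=5z$.

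**Step 1. Symmetrization.** Let $\tilde{\mathbf S}$ be an independent copy of $\mathbf S$. Let $\mathcal E$ be the event that
$$X_{R+3z}(h^{\lambda',K},\mathbf S)>X_R(h^{\lambda'',K},\tilde{\mathbf S})\tag{10}$$
for some $K$, some $\lambda$, some $R\ge0$ and some $(\lambda',\lambda'')\in\{(\lambda_-,\lambda),(\lambda,\lambda_+)\}$.

Suppose that $\mathbf S$ violates the upper bound in (7) at $(K,\lambda,\rho)$. Put $R=(\rho-\alpha)\sqrt N+9$, so that $R+3z\le\rho\sqrt N$. By Lemma 11(a) in Appendix A, with probability at least $1/4$ over $\tilde{\mathbf S}$,
$$X_R(h^{\lambda_+,K},\tilde{\mathbf S})\le P\varphi_++2\sqrt{P\varphi_+}\le P\big(\varphi_++\alpha\sqrt{\varphi_+/n}\big)<X_{R+3z}(h^{\lambda,K},\mathbf S).$$
In this case $\mathcal E$ holds.

Suppose instead that $\mathbf S$ violates the lower bound. Put $R=\rho\sqrt N\ge5z$, so that $7\rho\sqrt N\ge4(R+3z+1)$. By Lemma 11(b), applied with $7\rho$, with probability at least $1/2$ over $\tilde{\mathbf S}$,
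$$X_{R+3z}(h^{\lambda_-,K},\tilde{\mathbf S})\ge P\big(\varphi_--14\rho\sqrt{\varphi_-/n}\big)>X_R(h^{\lambda,K},\mathbf S).$$
In this case $\mathcal E$ holds with the two samples exchanged. Hence (7) fails for this $k$ with probability at most $6\Pr(\mathcal E)$.

**Step 2. Permutations.** Exchange the $i$-th points of $\mathbf S$ and $\tilde{\mathbf S}$ with probability $1/2$, independently for each $i$. This preserves the joint distribution of the samples. It therefore suffices to fix the $2N$ points and bound the probability of $\mathcal E$ over the exchanges.

**Step 3. Reduction to a finite class.** Let $\lambda_k=2^{1-k}B$ and $\eta=\gamma\lambda_k^2/8$. Round each kernel to $\bar K=\eta\lceil K/\eta\rceil$ and put
$$\bar h_t(x,x')=[\![\,l_t(x)\ne l_t(x')\wedge\bar K(x,x)-2\bar K(x,x')+\bar K(x',x')<\tau\,]\!].$$
Rounding changes a squared distance by less than $2\eta$.

If $\lambda\le2B$, then $\lambda_k<\lambda\le2\lambda_k$ and $\lambda''^2-\lambda'^2\ge\frac34\gamma\lambda^2>5\eta$. In this case let $\tau$ be the multiple of $\eta$ in $[\lambda'^2+2\eta,\lambda'^2+3\eta)$. If $\lambda>2B$, all distances are below $\lambda''$, and we let $\tau=\infty$. In both cases
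$$h^{\lambda',K}\le\bar h\le h^{\lambda'',K}.\tag{11}$$
The threshold $\tau$ takes at most $32/\gamma+4\le36/\gamma$ values.

The double sample has $Tn(2n+1)$ within-task pairs, counting the diagonal. On these pairs $\bar K$ is determined by comparing $K$ with the at most $4^{k+1}/\gamma+1$ multiples of $\eta$ in $[-B^2,B^2]$. This amounts to at most $11Tn^24^k/\gamma$ comparisons. By Sauer's lemma, $m$ comparisons have at most $(e+em/p)^p$ outcomes. So there are at most $G^p$ roundings, where $G=e+30Tn^24^k/(p\gamma)$.

With $j=\lceil R/z\rceil$, inequalities (10) and (11) imply
$$X_{(j+2)z}(\bar h,\mathbf S)>X_{jz}(\bar h,\tilde{\mathbf S}).$$
The left side is then positive, so $(j+2)z<\sqrt N/2$. This leaves at most $\sqrt{N/p}\le G$ values of $j$. For fixed $\bar h$ and $j$, Lemma 10 bounds the probability of the last display by $4e^{-z^2/4}=4e^{-L}$. Consequently
$$6\Pr(\mathcal E)\le6\cdot\frac{36}\gamma\cdot G^{p+1}\cdot4e^{-L}\le\delta2^{-k}.$$

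**Step 4. Union bound.** Summing over $k\ge1$ completes the proof. ■

By the inequality of arithmetic and geometric means, (7) gives
$$\Phi^{7\rho}(\lambda_-,K)\le2\widehat\Phi^\rho(\lambda,K)+\frac{196\rho^2}n,\qquad\widehat\Phi^\rho(\lambda,K)\le2\Phi^{\rho-\alpha}(\lambda_+,K)+\frac{\alpha^2}{4n}.\tag{12}$$
The right side of the first inequality is observable. For example, suppose a kernel has no conflicts in the data at scale $\lambda$. Then by (4), outside sets of average mass $\tilde O(p/(Tn))$, its conflict probability at scale $\lambda_-$ is $\tilde O(p/(Tn^2))$.

### 3.1. Comparison to previously known results

Theorem 3 also controls the untrimmed quantities. Write $\Phi_\pm=\Phi(\lambda_\pm,K)$ and $\Psi_-=\Psi(\lambda_-,K)$.

**Corollary 4** *On the event of Theorem 3, for all $K$ and $\lambda$,*
$$\Phi_--14\alpha\big(\sqrt{\Psi_-}+\sqrt{\Phi_-/n}\big)\le\widehat\Phi^\alpha(\lambda,K)\le\Phi_++\alpha\sqrt{\Phi_+/n},\tag{13}$$
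$$\Phi_--28\alpha\sqrt{\Phi_-}\le\widehat\Phi(\lambda,K)\le\Phi_++\alpha\sqrt{\Phi_+}+2\alpha\sqrt{\widehat\Phi(\lambda,K)}.\tag{14}$$

**Proof** For (13), take $\rho=\alpha$ in (7) and use (5). For (14), let $d_i$ be the number of conflicts of the $i$-th sample point. Then $\sum_id_i^2\le2(n-1)P\widehat\Phi$. The objective in (6) is at least $\widehat\Phi-P^{-1}\sum_iu_id_i$, so
$$\widehat\Phi-2\alpha\widehat\Phi^{1/2}\le\widehat\Phi^\alpha\le\widehat\Phi.$$
Combine this with (13) and $\Psi\le\Phi$. ■

Applying (14) at scale $2\lambda$ with $\gamma=1/2$, and bounding the square roots by one, recovers (2).

**Polynomial Lipschitzness** Suppose that $\Phi\asymp\lambda^m$ and that balls of radius $\lambda$ have mass $O(\lambda^d)$, so that $\Psi=O(\lambda^{m+d})$. Up to logarithmic factors, the following sample sizes suffice to estimate the untrimmed $\Phi$ within a constant factor.

| Bound | Sufficient $Tn$ |
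|---|---|
| Additive bound (2) | $p\,\lambda^{-2m}$ |
| Bernstein-type bounds such as (14) | $p\,\lambda^{-m}$ |
| Bound (13) | $p\,\lambda^{-m}(\lambda^d+1/n)$ |

**The untrimmed statistic** The upper bound in (13) is false for $\widehat\Phi$. Let every task put mass $1/2$ on a point $y$ with label 0, and spread the rest uniformly over $[0,1]$ with label 1. For $a\in[0,1]$ let $K_a(x,x')=B^2[\![x,x'\in\{y,a\}]\!]$. Each nonconstant entry is nonzero for only one $a$, so the pseudodimension is 1.

For $\lambda_+\le B$ we have $\Phi_+=0$ for all $a$. However, with probability at least $1/2$, the first sample contains some $a\in[0,1]$ and at least $(n-1)/2$ copies of $y$. Then $\widehat\Phi(\lambda,K_a)\ge1/(Tn)$.

### 3.2. Optimality

Fix $T,n,p,B,\lambda$. Call a collection of tasks *admissible* for $\mathcal K$ if $\Phi(3\lambda,K)\le\varphi$ and $\Psi(3\lambda,K)\le\psi$ for all $K\in\mathcal K$. Let $\mathcal R(\varphi,\psi)$ be the infimum of those $\epsilon$ for which every family $\mathcal K$ as in Section 2 has an estimator $F$ with the following property. For all admissible tasks, with probability at least $0.9$,
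$$\Phi(\lambda,K)-\epsilon\le F(\mathbf S,K)\le\Phi(3\lambda,K)+\epsilon\qquad\text{for all }K\in\mathcal K.$$
The next theorem is proved in Appendix B.

**Theorem 5** *Let $p\ge7$, $\lambda\le B/256$, $0<\varphi\le1$ and $\varphi^2\le\psi\le\varphi$. For all $T\ge1$ and $n\ge2$,*
$$c\,\Delta\Big(p\log\frac B\lambda\Big)\le\mathcal R(\varphi,\psi)\le C\,\Delta\Big(p\log\frac B{\lambda\varphi}\Big),\qquad\Delta(\Lambda)=\min\Big\{\varphi,\sqrt{\frac{\Lambda\psi}{Tn}+\frac{\Lambda\varphi}{Tn^2}}\Big\}.\tag{15}$$

If $\varphi\ge(\lambda/B)^m$ for a constant $m$, the two sides agree up to a constant. In particular, the worst-case rate for the problem in (2) is $\Theta(\min\{1,\sqrt{p\log(B/\lambda)/(Tn)}\})$. So no estimator can improve (2) by more than a logarithmic factor while keeping its form.

Theorem 5 also shows that Theorem 3 is tight. Let $\Lambda=p\log(B/\lambda)\le Tn$. Suppose that every family has an estimator which, for all tasks and with probability at least $0.9$, lies between
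$$\Phi^a(\lambda,K)-b\sqrt{\Phi(\lambda,K)}\quad\text{and}\quad\Phi(3\lambda,K)+b\sqrt{\Phi(3\lambda,K)}$$
for all $K$. By (5), $\mathcal R(\varphi,\psi)\le2a\sqrt\psi+b\sqrt\varphi$. Taking first $\varphi=\psi=1$, and then $\varphi=\Lambda/(Tn^2)$ with $\psi=\varphi^2$, we obtain
$$2a+b\ge c\sqrt{\Lambda/(Tn)},\qquad b\ge(c-2a)\sqrt{\Lambda/(Tn^2)}.$$
Theorem 3 has $a=7\alpha$ and $b=14\alpha/\sqrt n$, and meets both bounds up to logarithmic factors.

## 4. Application to Nearest Neighbor

Given a partition of $\mathcal X$ into cells, the *rounded* nearest neighbor rule treats all points of a cell as identical and breaks ties by index. It therefore predicts the label of the first training point in the cell of the query, whenever such a point exists. Its error is controlled by trimmed PL (the proof is in Appendix C).

**Theorem 6** *Suppose that the partition has $r$ cells of $K$-diameter less than $\lambda$. For every $\rho\ge0$, the rounded rule trained on $n$ points per task has expected average error at most*
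$$\frac{2r}n+n\,\Phi^\rho(\lambda,K)+32\rho^2.$$

### 4.1. Selecting a kernel for Nearest Neighbor

Suppose that for each $K$ and $\lambda$ we are given a partition into $r(\lambda,K)$ cells of diameter at most $\lambda$. These numbers may differ between kernels. Take $\gamma=1/2$. Select $K$, $\lambda$ and $\rho\ge\alpha(2\lambda)$ that minimize, within a factor of two,
$$r(\lambda,K)/n+n\,\widehat\Phi^\rho(2\lambda,K)+\rho^2.$$

**Corollary 7** *With probability at least $1-\delta$ over $\mathbf S$, the rounded rule for the selected partition, trained on $n$ fresh points per task, has expected average error at most*
$$C\inf_{K,\ \lambda,\ \rho\ge0}\Big\{\frac{r(\lambda,K)}n+n\,\Phi^\rho(3\lambda,K)+\rho^2+\alpha(2\lambda)^2\Big\}.$$

**Proof** Apply Theorem 6 to the selected triple, at scale $4\lambda/3$ and trimming level $7\rho$. The first inequality in (12) bounds the result by $C$ times the criterion. For any $K$, $\lambda$ and $\rho\ge0$, the second inequality bounds the criterion at $(K,\lambda,\rho+\alpha(2\lambda))$ by $C$ times the expression in braces. ■

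Suppose that one kernel has $r=O(\lambda^{-d})$ and $\Phi=O(\lambda^m)$ with $m>d$. Then $\lambda\asymp\epsilon^{2/(m-d)}$ and $n\asymp\epsilon^{-(m+d)/(m-d)}$ give error $O(\epsilon)$ as soon as $Tn$ reaches $\tilde O(p/\epsilon)$.

For comparison, making the error in (2) as small as $\lambda^m$ takes $Tn$ of order $p\,\epsilon^{-4m/(m-d)}$. Section 4.1 of Pentina and Ben-David (2018), which treats the unrounded rule, states the exponent $2m/(m-d)$; that calculation appears to omit the square root in (2). Both exponents exceed 2, whereas ours is 1.

## 5. Application in active learning

Suppose that each kernel comes with a hierarchical partition whose level $j$ has at most $2^{\kappa j}$ cells of diameter at most $2^{-j}$, where $\kappa\ge1$. Let $V_0$ bound the VC dimension of the cells of each hierarchy, and let $0<\epsilon,\delta<1/2$. Run the labeling procedure of Kpotufe et al. (2015), with parameters $\epsilon$ and $\delta/T$, on
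$$n'\ge81\big(16V_0\log(2n')+\log(8T/\delta)\big)/\epsilon^2$$
fresh unlabeled points per task.

We use two known guarantees (Pentina and Ben-David, 2018, Theorem 9 and Appendix C.1). With probability at least $1-\delta$, at most an $\epsilon$-fraction of each sample is mislabeled. Moreover, for every $j\ge1$, the expected fraction of queried points, averaged over the tasks, is at most
$$2\kappa j\,2^{\kappa j}\epsilon+7\delta+M_j.\tag{16}$$
Here $M_j$ is the average mass of the level-$j$ cells in which both labels have conditional probability above $\beta=\epsilon/162$. Trimmed PL controls this mass as well (the proof is in Appendix C).

**Theorem 8** *For all $\lambda>2^{-j}$ and $\rho\ge0$,*
$$M_j\le\frac{32\rho^2}\beta+\sqrt{\frac{8\cdot2^{\kappa j}\,\Phi^\rho(\lambda,K)}\beta}.$$

### 5.1. Selecting a kernel for active learning

Take $\gamma=1/2$ and $\alpha_j=\alpha(2^{1-j})$. Select $K$ and $j\ge1$ that minimize, within a factor of two,
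$$\kappa j\,2^{\kappa j}\epsilon+\sqrt{2^{\kappa j}\,\widehat\Phi^{\alpha_j}(2^{1-j},K)/\epsilon}+\alpha_j^2/\epsilon.$$

**Corollary 9** *Let $n\ge1/\epsilon$. With probability at least $1-\delta$ over $\mathbf S$, the expected average fraction of queried points under the selected kernel is at most*
$$7\delta+C\inf_{K,\ j\ge1}\Big\{\kappa j\,2^{\kappa j}\epsilon+\sqrt{2^{\kappa j}\,\Phi(3\cdot2^{-j},K)/\epsilon}+\alpha_j^2/\epsilon\Big\}.$$

**Proof** Combine (16) with Theorem 8 at $\lambda=\frac43 2^{-j}$ and $\rho=7\alpha_j$. Then use the two inequalities in (12), as in Corollary 7. Each introduces a remainder of order $\alpha_j\sqrt{2^{\kappa j}/(n\epsilon)}$. Since $n\epsilon\ge1$, this is at most $2^{\kappa j}\epsilon+\alpha_j^2/\epsilon$. ■

Suppose that some kernel has $\Phi=O(\lambda^m)$ with $m>2\kappa$, and that $n'=\tilde O(\epsilon^{-2})$. Taking $2^{-j}\asymp\epsilon^{3/(m+\kappa)}$ gives $\tilde O(\epsilon^{-(m+4\kappa)/(m+\kappa)})+7\delta n'$ queries per task, once $Tn$ reaches
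$$\tilde O\big(p\,\epsilon^{-(2m-\kappa)/(m+\kappa)}\big).$$
For the same number of queries, Pentina and Ben-David (2018) state the requirement $Tn\sim\epsilon^{-6m/(m+\kappa)}$ and assume that $m$ is known. Our rule does not use $m$.

## 6. Conclusion

We have shown that pairwise PL can be certified at a resolution set by the number of sample pairs, after discounting a mass set by the number of sample points. Both quantities are optimal up to logarithmic factors, and the trimmed value suffices for selecting a kernel in the two applications considered.

Some limitations remain. The logarithms in Theorem 5 do not match when $\varphi$ is superpolynomially small in $\lambda/B$. Our classification guarantee is for the rounded nearest neighbor rule. Finally, although (6) is convex for each kernel, we have not addressed efficient search over the family.

## Appendix A. Supplementary results

For a nonempty set $A\subseteq\{0,1\}^N$ define
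$$d(\sigma,A)=\min_\nu\big\|\big(\nu\{\omega:\omega_i\ne\sigma_i\}\big)_{i\le N}\big\|_2,$$
where $\nu$ ranges over distributions on $A$. Talagrand (1995, Theorem 4.1.1) shows that for uniform $\sigma$,
$$\Pr(A)\,\Pr[d(\sigma,A)\ge z]\le e^{-z^2/4}.$$

**Lemma 10** *Fix $h$, $\mathbf S$ and $\tilde{\mathbf S}$. Let $\mathbf S_\sigma$ take its $i$-th point from $\mathbf S$ if $\sigma_i=0$ and from $\tilde{\mathbf S}$ otherwise. For uniform $\sigma$ and all $R,z\ge0$,*
$$\Pr\big[X_{R+2z}(h,\mathbf S_\sigma)>X_R(h,\mathbf S_{1-\sigma})\big]\le4e^{-z^2/4}.$$

**Proof** Write $X_R(\sigma)=X_R(h,\mathbf S_\sigma)$. We first show that for every $R'\ge0$,
$$d(\sigma,A)\le z\quad\Longrightarrow\quad X_{R'+z}(\sigma)\le\max_{\omega\in A}X_{R'}(\omega).$$
For $\omega\in A$, let $u^\omega$ attain $X_{R'}(\omega)$, and let $v^\omega_i=[\![\omega_i\ne\sigma_i]\!]$. Evaluate the objective (9) for $\mathbf S_\sigma$ at $u^\omega+v^\omega$. Pairs with an endpoint where $\omega$ and $\sigma$ differ contribute zero. All other pairs contribute what they do to $X_{R'}(\omega)$. So the value is at most $X_{R'}(\omega)$. The average of the vectors $u^\omega+v^\omega$ under the optimal $\nu$ has norm at most $R'+z$, and convexity of the objective gives the implication.

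Let $a$ be a median of $X_{R+z}(\sigma)$. Taking $A=\{X_{R+z}\le a\}$ gives $\Pr[X_{R+2z}>a]\le2e^{-z^2/4}$. Next take $A=\{X_R<a\}$, if it is nonempty. Every $\sigma$ with $X_{R+z}(\sigma)\ge a$ has $d(\sigma,A)>z$, so $\Pr[X_R<a]\le2e^{-z^2/4}$. Since $1-\sigma$ is also uniform, a union bound finishes the proof. ■

We extend $\Phi$, $\Phi^\rho$ and $\Psi$ to any collection $w=(w_t)$ of symmetric $[0,1]$-valued functions. Put
$$W=\sum_{ij}w_{ij},\qquad d_i=\sum_{j}w_{ij},\qquad\mu=P\,\Phi(w),\qquad V=N(n-1)^2\Psi(w),$$
where in $d_i$ the index $j$ runs over the other points of the same task. Disjoint pairs are independent, and $w^2\le w$. Expanding the squares therefore gives
$$\mathbf EW=\mu,\qquad\operatorname{Var}W\le\mu+V,\qquad\mathbf E\sum_id_i^2\le2\mu+V.\tag{17}$$

**Lemma 11** *Fix $h$ and $\rho\ge0$, and let $m=P\,\Phi^\rho(h)$.*

*(a) With probability at least $1/4$, $X_{\rho\sqrt N+9}(h,\mathbf S)\le m+2\sqrt m$.*

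*(b) If $\rho\sqrt N\ge4(R+1)$, then with probability at least $1/2$, $X_R(h,\mathbf S)\ge m-\rho\sqrt{Nm}$.*

**Proof** We omit task indices.

(a) Let $v$ attain $\Phi^\rho(h)$. We may assume $v\le1$. Put
$$g(x,x')=h(x,x')(1-v(x)-v(x'))_+,\qquad f(x)=(n-1)\mathbf E_{x'}g(x,x'),$$
so that $P\,\Phi(g)=m$. We construct $u\ge0$ with $N\bar{\mathbf E}u^2\le16$ such that $w(x,x')=g(x,x')(1-u(x)-u(x'))_+$ satisfies $W\le m+2\sqrt m$ with probability at least $3/4$.

If $N\bar{\mathbf E}[\![f>0]\!]\le16$, take $u=[\![f>0]\!]$. Then $W=0$ almost surely.

Otherwise, by continuity there is $s>0$ such that $u=\min\{1,f/s\}$ has $N\bar{\mathbf E}u^2=16$. We have $f\ge su$ and $g-w\ge g\cdot(u(x)+u(x'))/2$. Hence
$$\mu\le m-\tfrac N2\bar{\mathbf E}[uf]\le m-8s.$$
Also $(n-1)\mathbf E_{x'}w(x,x')\le f(x)[\![u(x)<1]\!]\le su(x)$, so $V\le16s^2$. By (17) and Chebyshev's inequality, with probability at least $3/4$,
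$$W\le m-8s+2\sqrt{m+16s^2}\le m+2\sqrt m.$$

Now evaluate $u$ and $v$ at the sample points. By Markov's inequality, $\sum_iu_i^2\le64$ with probability at least $3/4$. The sum $\sum_iv_i^2$ has mean and variance at most $N\rho^2$, so it is at most $(\rho\sqrt N+1)^2$ with probability at least $3/4$. When all three events hold, $u+v$ is feasible for the radius $\rho\sqrt N+9$. Its objective value is at most $W$, because $(1-a-b)_+\le(1-a)_+(1-b)_+$ for $a,b\ge0$.

(b) The objective in (3) is the maximum of $\bar{\mathbf E}[w(x,x')(1-u(x)-u(x'))]$ over symmetric $w$ with $0\le w\le h$. This expression is affine and weakly continuous in each of $u$ and $w$. Both range over convex, weakly compact subsets of $L_2$. By the minimax theorem (Sion, 1958), the minimum and maximum can be exchanged, and so
$$\Phi^\rho(h)=\max_{0\le w\le h}\big\{\Phi(w)-2\rho\sqrt{\Psi(w)}\big\}.$$
Take a maximizer $w$, and let $Q=\rho\sqrt N/2\ge2(R+1)$. The last identity reads $m=\mu-2Q\sqrt V$.

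By (17) and the inequalities of Chebyshev and Markov, with probability at least $1/2$ we have both
$$W\ge\mu-2\sqrt{2\mu+V}\qquad\text{and}\qquad\|d\|_2\le2\sqrt{2\mu+V}.$$
Since $h_{ij}(1-u_i-u_j)_+\ge w_{ij}(1-u_i-u_j)$, on this event
$$X_R\ge W-R\|d\|_2\ge\mu-Q\sqrt V-Q\sqrt{2\mu}.$$
Put $s=\mu-Q\sqrt V=(\mu+m)/2$. Then $s\ge m$ and $2\mu\le4s$, so $X_R\ge(s-2Q\sqrt s)_+$. This function of $s$ is nondecreasing. Hence $X_R\ge m-2Q\sqrt m=m-\rho\sqrt{Nm}$. ■

## Appendix B. Proof of Theorem 5

### B.1. Upper bound

The estimator $F=0$ has error at most $\varphi$. It remains to attain the second term of $\Delta$. Let $A=B/(\lambda\varphi)$ and $\Lambda=p\log A$.

If $n>n_0=\lceil2/\varphi\rceil$, split each sample into $\lfloor n/n_0\rfloor$ groups of size $n_0$ and treat the groups as separate tasks. This preserves $\Phi$ and $\Psi$ and keeps at least half of the data. It changes the target rate by at most a constant factor, because $\varphi/n_0\le\psi$. So we may assume $n\le3/\varphi$.

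If $T\le pA^7$, apply (13) at scale $2\lambda$ with $\gamma=1/2$ and $\delta=0.1$. Here $L\le C\Lambda$, which gives the claim.

Let $T>pA^7$. Let $\chi$ equal 1 on $[0,\lambda^2]$, equal 0 on $[9\lambda^2,\infty)$, and be linear in between. Let $f_t(K)$ be the average of $[\![l_t(x)\ne l_t(x')]\!]\,\chi(\|x-x'\|_K^2)$ over the sample pairs of task $t$. The estimator $F=\frac1T\sum_tf_t$ has its mean in $[\Phi(\lambda,K),\Phi(3\lambda,K)]$. Put $\xi_t=f_t-\mathbf Ef_t\in[-1,1]$ and $\sigma^2=4(\psi+\varphi/n)/n$. By (17) and our bounds on $n$ and $T$,
$$\frac1T\sum_t\mathbf E\,\xi_t(K)^2\le\sigma^2,\qquad\sigma^2\ge\varphi^3\ge A^{-3}\ge\sqrt{\Lambda/T}.$$

The function $\chi$ is $1/(8\lambda^2)$-Lipschitz. Therefore
$$\frac1T\sum_t|\xi_t(K)-\xi_t(K')|\le\lambda^{-2}\|K-K'\|_{L_1(\nu)},$$
where $\nu$ is a mixture of the empirical and true distributions of $(x,x')$, $(x,x)$ and $(x',x')$. For every probability measure $\nu$ and every $\varepsilon\le B^2$, the family $\mathcal K$ has an $\varepsilon$-cover in $L_1(\nu)$ of size at most $e(p+1)(4eB^2/\varepsilon)^p$ (Haussler, 1995).

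Let $\|\zeta\|_T^2=\frac1T\sum_t\zeta_t^2$. It follows that, for both $\zeta_t=\xi_t$ and $\zeta_t=\xi_t^2$, the set $\{\zeta(K):K\in\mathcal K\}$ has metric entropy at most $Cp\log(A/\varepsilon)$ in this norm at every radius $\varepsilon\le1$. Symmetrization and Dudley's entropy bound (van der Vaart and Wellner, 1996, Lemma 2.3.6 and Corollary 2.2.8) then give
$$\mathbf E\sup_K\Big|\frac1T\sum_t(\zeta_t-\mathbf E\zeta_t)\Big|\le\frac C{\sqrt T}\,\mathbf E\int_0^{\sup_K\|\zeta\|_T}\sqrt{p\log(A/\varepsilon)}\,d\varepsilon.\tag{18}$$

Let $s=\sup_K\|\xi(K)\|_T$. For $\zeta=\xi^2$, inequality (18) yields $\mathbf Es^2\le\sigma^2+C\sqrt{\Lambda/T}\le C\sigma^2$. For $\zeta=\xi$, splitting the integral at $\min\{\sigma,1\}\ge A^{-3/2}$ bounds it by $C(\sigma+s)\sqrt\Lambda$. Hence $\mathbf E\sup_K|F-\mathbf EF|\le C\sigma\sqrt{\Lambda/T}$, and Markov's inequality concludes the proof.

### B.2. Lower bound

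Let $q=\lfloor p/7\rfloor\ge1$ and $\ell=\lfloor\frac13\log_2(B/(32\lambda))\rfloor\ge1$. Then $q\ell\ge cp\log(B/\lambda)$. We first show that a family of pseudodimension $p$ can encode $q\ell$ independent choices at scale $\lambda$.

**Lemma 12** *Let $\mathcal X$ be finite and $1\le d\le q\ell$. For $\omega\in\{0,1\}^d$ let $\pi_\omega:\mathcal X\to\mathcal X$ be such that, for each $x$, the value $\pi_\omega(x)$ depends on at most one coordinate of $\omega$. Then there is a $B^2$-bounded family $\{K_\omega\}$ of pseudodimension at most $p$ such that $\|x-x'\|_{K_\omega}<\lambda$ if $\pi_\omega(x)=\pi_\omega(x')$, and $\|x-x'\|_{K_\omega}>3\lambda$ otherwise.*

**Proof** Let $J=2^\ell$. Split $\omega$ into $q$ possibly empty blocks of at most $\ell$ bits. Read block $b$ as an integer $j_b\in\{0,\dots,J-1\}$, and put $s_b=j_b+2Jj_b^2<2J^3$. The sum $s_b+s_{b'}$ determines $j_b+j_{b'}$ and $j_b^2+j_{b'}^2$, and hence the unordered pair $\{j_b,j_{b'}\}$.

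Let $b(x)$ be a block that determines $\pi_\omega(x)$. With orthonormal vectors $e_0$ and $(e_x)_{x\in\mathcal X}$, let $K_\omega$ be the kernel of the feature map
$$x\mapsto\lambda\Big(20J^3+\frac{s_{b(x)}}{2J^3}\Big)e_0+3\lambda\,e_{\pi_\omega(x)}.$$
The feature vectors have norm at most $32J^3\lambda\le B$, and the distances are as required. With $b=b(x)$ and $b'=b(x')$,
$$K_\omega(x,x')/\lambda^2=400J^6+10(s_b+s_{b'})+\vartheta,$$
where $\vartheta\in[0,10)$ depends on $\omega$ only through $(j_b,j_{b'})$.

Consider a comparison of $K_\omega(x,x')$ with a threshold. There is an integer $m$ such that its outcome is decided by the sign of $s_b+s_{b'}-m$, unless this sign is zero. In that case the sign of $s_b-s_{b'}$ determines $(j_b,j_{b'})$, and so it decides the outcome. Each comparison is thus a function of the signs of two affine functions of $s\in\mathbb R^q$.

For $k\ge q$, any $k$ affine functions on $\mathbb R^q$ have at most $\sum_{i\le q}2^i\binom ki\le(2ek/q)^q$ sign vectors in $\{-,0,+\}^k$. So $7q$ comparisons have at most $(28e)^q<2^{7q}$ outcomes and are not shattered. ■

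**Lemma 13** *Let $\{K_\omega\}$ be a family from Lemma 12 and let $\beta\ne0$. Suppose that for each $\theta\in\{0,1\}^d$ we have a distribution over admissible task collections, all of which satisfy*
$$\Phi(\lambda,K_\omega)=\Phi(3\lambda,K_\omega)=\sum_j\omega_j(\beta_0+\beta\theta_j)\qquad\text{for all }\omega.$$
*Suppose also that the resulting laws $\mathbb P_\theta$ of $\mathbf S$ satisfy $\mathbf E_{\mathbb P_0}(d\mathbb P_\theta/d\mathbb P_0)^2\le e^{d/16}$. Then $\mathcal R(\varphi,\psi)\ge d|\beta|/16$.*

**Proof** Suppose an estimator achieves error $\epsilon\le d|\beta|/16$. Let $\hat\theta$ be a vector whose values $\sum_j\omega_j(\beta_0+\beta\hat\theta_j)$ are within $\epsilon$ of all the estimates, or an arbitrary vector if none exists. When the estimator succeeds, $|\sum_j\omega_j(\theta_j-\hat\theta_j)|\le d/8$ for all $\omega$. Taking for $\omega$ the indicators of $\{\theta_j>\hat\theta_j\}$ and of $\{\theta_j<\hat\theta_j\}$ shows that $\theta$ and $\hat\theta$ differ in at most $d/4$ coordinates.

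Let $\theta$ be uniform. If $\mathbf S\sim\mathbb P_0$ is independent of $\theta$, the last event has probability at most $\min\{1/2,e^{-d/8}\}\le2^{-1/2}e^{-d/16}$. By the Cauchy–Schwarz inequality, its probability for $\mathbf S\sim\mathbb P_\theta$ is at most $2^{-1/4}<0.9$. This is a contradiction. ■

**Construction 1.** Let $d=q\ell$, $a=\varphi^2/\psi\le1$ and $M=\lceil\varphi/\psi\rceil$, so that $\varphi/2\le a/M\le\varphi$. Put $\varepsilon=\min\{1,\sqrt{d/(8Na)}\}$. All tasks are equal, and consist of:

- points $y_i$ for $i\le M$, with label 0 and mass $1/(2M)$;
- points $x_{ij}$ for $i\le M$ and $j\le d$, with label 1 and mass $a(1+\varepsilon\theta_j)/(4Md)$;
- one further point with label 0 and the remaining mass, which is at least $1/4$ for $\theta=0$.

Let $\pi_\omega$ send $x_{ij}$ to $y_i$ if $\omega_j=1$, and fix all other points. At both scales,
$$\Phi=\frac a{4Md}\sum_j\omega_j(1+\varepsilon\theta_j)\le\varphi.$$
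Each point is in conflict with mass at most $1/(2M)$, so $\Psi\le\varphi/(2M)\le\psi$. The $\chi^2$-divergence of one observation from its law at $\theta=0$ is at most $a\varepsilon^2/4+4(a\varepsilon/4)^2\le a\varepsilon^2/2$. So the second moment in Lemma 13 is at most $e^{Na\varepsilon^2/2}\le e^{d/16}$. Finally,
$$d|\beta|=\frac{a\varepsilon}{4M}\ge\frac18\min\Big\{\varphi,\sqrt{\frac{d\psi}{8Tn}}\Big\}.$$
This proves the lower bound when $\psi\ge\varphi/n$.

**Construction 2.** Now let $\psi<\varphi/n$, which implies $\varphi<1/n$. Put
$$M=\lceil1/\varphi\rceil,\qquad d=\min\{q\ell,TM\},\qquad\varepsilon^2=\min\big\{1,\sqrt{dM/(8Tn^2)}\big\}.$$
The tasks have disjoint supports. Each consists of $M$ cells, and each cell has one point of either label. Among all $TM$ cells choose $d$ disjoint groups of $g=\lfloor TM/d\rfloor$ cells.

Draw an independent uniform sign $\xi_i$ for every cell $i$. Give its two points the masses $(1\pm\varepsilon\theta(i)\xi_i)/(2M)$, where $\theta(i)=\theta_j$ for cells in group $j$ and $\theta(i)=0$ for the remaining cells. If $\omega_j=1$, the map $\pi_\omega$ merges the two points of each cell in group $j$. It fixes all other points. For every choice of signs, at both scales,
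$$\Phi=\frac g{2TM^2}\sum_j\omega_j(1-\varepsilon^2\theta_j)\le\varphi,\qquad\Psi\le\frac\Phi M\le\varphi^2\le\psi.$$

Let $\xi'$ be an independent copy of the signs. Using $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$,
$$\mathbf E_{\mathbb P_0}\Big(\frac{d\mathbb P_\theta}{d\mathbb P_0}\Big)^2=\prod_t\mathbf E_{\xi,\xi'}\Big(1+\frac{\varepsilon^2}M\sum_{i\text{ in task }t}\theta(i)\xi_i\xi_i'\Big)^n\le\exp\Big(\frac{Tn^2\varepsilon^4}{2M}\Big)\le e^{d/16}.$$
Since $dg\ge TM/2$,
$$d|\beta|\ge\frac{\varepsilon^2}{4M}=\frac14\min\Big\{\frac1M,\sqrt{\frac d{8MTn^2}}\Big\}.$$
Recall that $1/M\ge\varphi/2$. If $d=q\ell$, the right side is at least $c\min\{\varphi,\sqrt{q\ell\varphi/(Tn^2)}\}$. If $d=TM$, it is at least $c\varphi$, because $1/n>\varphi$. In both cases Lemma 13 gives the lower bound in (15). ■

## Appendix C. Nearest Neighbor and active learning

Consider a partition into cells $\mathsf C$ of diameter less than $\lambda$, and take the sets $A_t$ from (4). Let $a_{t\mathsf C}$ and $b_{t\mathsf C}$ be the $D_t$-masses of the two labels in $\mathsf C\setminus A_t$. Points of one cell with different labels are in conflict, so (4) gives
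$$\frac1T\sum_{t,\mathsf C}a_{t\mathsf C}\,b_{t\mathsf C}\le\Phi^\rho(\lambda,K).\tag{19}$$

### C.1. Proof of Theorem 6

In task $t$, the query falls in a cell without training points with probability $\sum_{\mathsf C}D_t(\mathsf C)(1-D_t(\mathsf C))^n\le r/(en)$.

Given that $\mathsf C$ contains a training point, the first such point has law $D_t(\cdot\mid\mathsf C)$. The remaining error in $\mathsf C$ is therefore at most twice the mass of its minority label. That mass is at most $D_t(A_t\cap\mathsf C)+\sqrt{a_{t\mathsf C}b_{t\mathsf C}}$.

Sum over cells and average over tasks. By (4), (19) and the Cauchy–Schwarz inequality, the error is at most
$$\frac r{en}+32\rho^2+2\sqrt{r\,\Phi^\rho(\lambda,K)}\le\frac{2r}n+32\rho^2+n\,\Phi^\rho(\lambda,K).$$
■

### C.2. Proof of Theorem 8

By (4), the cells with $D_t(A_t\cap\mathsf C)>\beta D_t(\mathsf C)/2$ have average total mass at most $32\rho^2/\beta$.

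Consider any other cell counted in $M_j$. Outside $A_t$, its minority label has mass at least $\beta D_t(\mathsf C)/2$, and its majority label has mass at least $D_t(\mathsf C)/4$. Hence $a_{t\mathsf C}b_{t\mathsf C}\ge\beta D_t(\mathsf C)^2/8$. There are at most $2^{\kappa j}$ cells per task. By (19) and the Cauchy–Schwarz inequality, the average total mass of these cells is at most $\sqrt{8\cdot2^{\kappa j}\,\Phi^\rho(\lambda,K)/\beta}$. ■
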